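# Uniform validity of quasi-Bayesian intervals for the joint indirect effect of three or more Gaussian mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for indirect effects are usually percentiles of simulated or bootstrapped estimates. Their standard justification fails when the path coefficients are small, because the gradient of a product vanishes at the origin. We show that, with three or more mediators, the two-sided interval for the joint indirect effect nevertheless has at least nominal coverage, at every confidence level of 50% or more and whatever the correlation between the mediators. The inequality is exact for Gaussian coefficient estimates with the known covariances of the linear mediation model. With estimated covariances and a continuous outcome, it holds up to an explicit error of order $K/\sqrt n$, for $K$ mediators and $n$ observations. For probit and logit outcomes, and for the percentile bootstrap, it holds asymptotically and uniformly on compact parameter sets under standard regularity conditions. We assume correctly specified models with Gaussian mediators and no interactions, and we ignore simulation error. With one mediator the inequality is false. Adding the noise of at most two dummy mediators to the draws gives the same guarantees for any number of mediators, and for effects through individual mediators. Whether the joint effect of two mediators needs this correction is left open.

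## 1 Introduction

Mediation analysis separates the effect of a treatment on an outcome into a direct part and a part transmitted by mediators. In the usual regression models, the transmitted part is governed by $\beta^\top\gamma$, where $\beta$ contains the effects of the treatment on the mediators and $\gamma$ those of the mediators on the outcome. Its estimator is not normal in moderate samples, so intervals are commonly built by simulation. One draws coefficients from their estimated sampling distribution, computes the effect for each draw and reports two percentiles.

This is the quasi-Bayesian algorithm of King et al. (2000) and Imai et al. (2010), the default method of the `mediation` package (Tingley et al. 2014). It is also called the Monte Carlo interval (MacKinnon et al. 2004; Preacher and Selig 2012). The percentile bootstrap (Preacher and Hayes 2008) is a close relative. Jérolon et al. (2018) extended the algorithm to mediators that are correlated through an unobserved common cause. They found near-nominal coverage in simulations with two mediators, and applied the method to three mediators of the effect of hormone therapy on breast cancer.

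First-order theory supports these intervals only away from $\beta=\gamma=0$. Near that point, which describes any study where both sets of paths are weak, there are good reasons to expect trouble. The bootstrap is inconsistent (Chen and Fang 2019), and regular estimation is impossible (Bei and Navjeevan 2026). For other quadratic targets, such as the squared length of a normal mean, the same percentile construction can have coverage close to zero (Stein 1959).

The literature has therefore developed other procedures. These include tests of no mediation (van Garderen and van Giersbergen 2024; He et al. 2024) and minimum-distance confidence sets (Andrews and Mikusheva 2016). The closest work is that of Bei and Navjeevan (2026), who obtain uniformly valid minimum-distance intervals. They justify the chi-square critical value for a class of two-parameter problems that includes one mediator, and use a simulated critical value in general.

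In this article we study the interval that is already in use. For Gaussian estimates with the known covariances of the linear mediation model, we prove that the equal-tailed interval for the joint effect never undercovers once there are three mediators. This holds at all levels of at least 50%, for all coefficients and all correlations. We then transfer the result to estimated covariances, with a finite-sample error bound for a continuous outcome and asymptotically for a binary one. With one mediator the inequality fails, and we give a small correction that covers this case, two mediators and individual effects. We know of no earlier proof that the percentile interval for an indirect effect attains its nominal level uniformly.

We use the following notation.

- $T\in\{0,1\}$: treatment; $X\in\mathbb R^P$: pretreatment covariates; $Y$: outcome.
- $Z=(M^1,\dots,M^K)$: mediators.
- $S$: a nonempty subset of $\{1,\dots,K\}$; $W_S$: the coordinate projection onto $S$.
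- $\delta^S$: indirect effect through the mediators in $S$.
- $\alpha$: the probability in each tail, so that the nominal level is $1-2\alpha$.
- $\Phi,\phi$: standard normal distribution function and density.
- $N,N',N_l,N_l'$: independent standard normal variables; $\mathbf N$: a standard normal vector.

## 2 Brief review of the quasi-Bayesian algorithm

### 2.1 Models and effect definitions

We work with the models of Jérolon et al. (2018):

$$
Z=a_2+\beta T+\xi_2^\top X+\Upsilon,\qquad \Upsilon\sim\mathcal N(0,\Sigma),\tag{2.1}
$$

$$
\mathbb E[Y\mid T,Z,X]=\Lambda(a_3+\beta_3T+\gamma^\top Z+\xi_3^\top X).\tag{2.2}
$$

The residual $\Upsilon$ is independent of $(T,X)$, and $\Sigma$ is any positive definite matrix. For a continuous outcome, $\Lambda$ is the identity and the errors are independent $\mathcal N(0,\sigma^2)$. For a binary outcome, $\Lambda$ is the normal or the logistic distribution function. We write $\vartheta$ for the vector of all parameters, with $\Sigma$ represented by its Cholesky factor.

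Fix $t\in\{0,1\}$. The indirect effect through $S$ is

$$
\delta^S(\vartheta)=\mathbb E\big[\Lambda(\eta+\beta_S^\top\gamma_S)-\Lambda(\eta)\big],\tag{2.3}
$$

where

$$
\eta=a_3+\beta_3t+\gamma^\top(a_2+\xi_2^\top X+\Upsilon)+t\,\beta_{S^c}^\top\gamma_{S^c}+\xi_3^\top X.
$$

In this expectation, $X$ follows a fixed reference law with bounded support, for instance a point mass. The full set $S$ gives the joint effect, and $S=\{k\}$ gives the effect through $M^k$. Jérolon et al. give the ignorability and cross-world assumptions under which these quantities are natural effects. We take (2.3) as the estimand.

We can factor it as

$$
\delta^S=h_S(\vartheta)\,\beta_S^\top\gamma_S,\qquad h_S=\int_0^1\mathbb E\,\Lambda'(\eta+u\,\beta_S^\top\gamma_S)\,du .\tag{2.4}
$$

The function $h_S$ is smooth and positive, and equals $1$ for a continuous outcome.

### 2.2 The interval

Let $\hat\vartheta$ be the fitted parameter and $\hat V$ its estimated covariance. The algorithm draws $\vartheta^*\sim\mathcal N(\hat\vartheta,\hat V)$ and reports the $\alpha$ and $1-\alpha$ quantiles of $\delta^S(\vartheta^*)$. The coefficients of the different mediators are drawn jointly, and for a binary outcome $\Sigma$ is drawn too. We treat the quantiles and the expectation (2.3) as computed exactly.

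The correlation between mediators enters the two regressions in opposite ways. In the linear model, the covariance of $\hat\beta$ is proportional to $\Sigma$, while the asymptotic covariance of $\hat\gamma$ is proportional to $\Sigma^{-1}$. Their product is thus a multiple of the identity. This is why our result for the joint effect does not depend on the correlation.

## 3 Coverage with multiple correlated mediators

### 3.1 Known covariances

Let $\hat\beta\sim\mathcal N(\beta,V_\beta)$ and $\hat\gamma\sim\mathcal N(\gamma,V_\gamma)$ be independent vectors in $\mathbb R^K$, with known positive definite covariances. The target is $\beta^\top W\gamma$, for a nonzero matrix $W$. Let $\lambda$ be the largest singular value of $V_\beta^{1/2}WV_\gamma^{1/2}$, and let $r$ be its multiplicity.

Given the estimates, draw $\beta^*\sim\mathcal N(\hat\beta,V_\beta)$ and $\gamma^*\sim\mathcal N(\hat\gamma,V_\gamma)$ independently. For an integer $j\ge0$, put

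$$
\delta^*=\beta^{*\top}W\gamma^*+\lambda\sum_{l=1}^{j}N_lN_l'.\tag{3.1}
$$

Let $I_j$ be the interval between the $\alpha$ and $1-\alpha$ quantiles of $\delta^*$. Thus $I_0$ is the ordinary quasi-Bayesian interval. The added terms act as $j$ *dummy mediators* whose estimated coefficients are zero.

**Theorem 3.1.** *Let $0<\alpha\le1/4$ and $r+j\ge3$. Then, for all $\beta$ and $\gamma$,*

$$
\mathbb P\big(\beta^\top W\gamma\in I_j\big)\ge1-2\alpha .
$$

*In particular:*

1. *If $K\ge3$ and $V_\beta V_\gamma$ is a multiple of the identity, the ordinary interval for $\beta^\top\gamma$ has at least nominal coverage.*
2. *The interval $I_2$ has at least nominal coverage for every $K$, $W$, $V_\beta$ and $V_\gamma$.*

The theorem is two-sided in an essential way. One endpoint can miss with probability above $\alpha$ (Section 4), and the other must then compensate.

The proof is in Appendices A and B. It first reduces the problem to estimates that vary along a line. When $r+j\ge3$, the draws contain a Laplace variable orthogonal to that line. Conditioning on its sign splits their law into two equally likely parts, one shifted up and one shifted down. These shifts are just large enough to absorb the median bias of the procedure, and a Neyman–Pearson argument then bounds the sum of the two errors.

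To apply the theorem to (2.3), we add the dummy terms of (3.1) to each draw $\delta^S(\vartheta^*)$, with scale

$$
\hat\lambda=h_S(\hat\vartheta)\,\big\|\hat V_\beta^{1/2}W_S\hat V_\gamma^{1/2}\big\|_{\rm op}.\tag{3.2}
$$

We again call the resulting interval $I_j$. We say that $(S,j)$ is *admissible* if $j=2$, or if $S$ is the full set and $K+j\ge3$.

### 3.2 Continuous outcome

Condition on the design matrix with rows $(1,T_i,X_i^\top)$, assumed of full column rank, and put $\nu=n-P-2$. Use least squares estimates with their usual covariance estimates.

**Corollary 3.2.** *Assume (2.1)–(2.2) with a continuous outcome and $\nu>K+1$. Let $0<\alpha\le1/4$ and let $(S,j)$ be admissible. For every parameter value,*

$$
\mathbb P(\delta^S\in I_j)\ge1-2\alpha-\sqrt{\frac{K(K+3)}{8(\nu-K-1)}} .
$$

The error term only pays for estimating $\Sigma$ and $\sigma^2$. It does not depend on the coefficients or on how close the mediators are to collinearity. For fixed $P$, it vanishes whenever $K=o(\sqrt n)$.

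### 3.3 Binary outcome and the bootstrap

Now let $K$ be fixed and the observations be independent and identically distributed. Suppose that $(T,X)$ has a fixed law with bounded support, and that $(1,T,X)$ has a nonsingular second moment matrix. Let $\Theta$ be a compact parameter set on which $\Sigma$ is positive definite and, for a continuous outcome, $\sigma>0$.

**Assumption R.** Along every sequence $\vartheta_n\to\vartheta_0$ in $\Theta$, with $V$ the inverse Fisher information at $\vartheta_0$:

- $\sqrt n(\hat\vartheta-\vartheta_n)$ converges in law to $\mathcal N(0,V)$;
- $n\hat V\to V$ in probability;
- the conditional law of $\sqrt n(\vartheta^*-\hat\vartheta)$ converges weakly in probability to $\mathcal N(0,V)$.

This is the usual first-order theory of maximum likelihood (van der Vaart 1998), required along converging sequences. It concerns only the model parameters, for which $\beta=\gamma=0$ is an ordinary point. The third condition allows $\vartheta^*$ to be either a Gaussian draw or a bootstrap replicate.

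**Corollary 3.3.** *Assume (2.1)–(2.2), with a continuous, probit or logit outcome, and Assumption R. Let $0<\alpha\le1/4$ and let $(S,j)$ be admissible. Then*

$$
\liminf_{n\to\infty}\ \inf_{\vartheta\in\Theta}\ \mathbb P_\vartheta(\delta^S\in I_j)\ge1-2\alpha .
$$

*Equality holds if $\Theta$ contains a point with $(\beta_S,\gamma_S)\ne0$.*

Both corollaries are proved in Appendix C.

### 3.4 Estimation algorithm

**Algorithm.**

1. Fit the mediator and outcome models.
2. Set $j=\max(3-K,0)$ for the joint effect, and $j=2$ for any other $S$.
3. For each draw $\vartheta^*$, compute $\delta^S(\vartheta^*)+\hat\lambda\sum_{l\le j}N_lN_l'$.
4. Report the $\alpha$ and $1-\alpha$ quantiles.

For the joint effect of three or more mediators, this is the existing algorithm. In other cases the change is small unless both paths are weak. Consider an individual effect on a continuous outcome, and let $t_\beta,t_\gamma$ be the $t$-statistics of its two coefficients. The correction multiplies the standard deviation of the draws by

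$$
\sqrt{1+\frac{2}{t_\beta^2+t_\gamma^2+1}},
$$

which is about $1.03$ when both statistics equal $4$.

## 4 Limitations with fewer than three mediators

Some condition on $r+j$ is necessary in Theorem 3.1.

**Proposition 4.1.** *In the setting of Section 3.1, let $K=1$, $W=1$ and $\beta/\sqrt{V_\beta}=\gamma/\sqrt{V_\gamma}=R/\sqrt2$. Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$. As $R\to\infty$,*

$$
\mathbb P(\beta\gamma\in I_0)=1-2\alpha-\frac{17}{3}\,\frac{z\phi(z)}{R^4}+o(R^{-4}).
$$

The proof is in Appendix D. At every confidence level, the ordinary interval for one product therefore undercovers at some parameter values, although the deficit in this expansion is small. By the limit argument of Appendix C, the same is true asymptotically for the effect through $M^k$, if $\Theta$ contains a neighbourhood of a point with $\beta_k=\gamma_k=0$.

Appendix D also shows that, for every $K$, the two endpoints can miss with probabilities $\alpha\pm\phi(z)/R+o(1/R)$. The endpoints of $I_0$ are therefore not individually valid confidence bounds.

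We have not settled the joint effect of two mediators. We conjecture that $I_0$ is valid there too, but we prove validity only after adding one dummy mediator.

## 5 Discussion

The joint indirect effect is a nonregular target, and the simulation draws do not consistently estimate the law of its estimator near the origin. Even so, in models (2.1)–(2.2) with at least three mediators, the two-sided interval keeps its level in the senses made precise in Section 3. Three mediators and a logistic outcome form the model used in the application of Jérolon et al. (2018).

The guarantee for the joint effect does not depend on why the mediators are correlated. A linear system of causally ordered Gaussian mediators also has the reduced form (2.1). Unequal error variances can make the singular values in Theorem 3.1 unequal, but part 2 of that theorem allows arbitrary covariance matrices.

Our results concern sampling error only, and leave the causal assumptions untouched. They do not cover the proportion mediated, or effects along a chain of mediators, which are products of three or more coefficients.

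## Appendix A. Three lemmas

A *needle* is the law of $\mu+Nv$, where $\mu,v\in\mathbb R^d$ and $|v|\le1$. Decompositions into lower-dimensional Gaussian measures come from stochastic localization (Eldan 2013); Klartag (2018) uses one whose centres stay on a complex variety. We need a real version that preserves one expectation. We prove it by a maximum principle, in the spirit of Borell (2003).

**Lemma A.1.** *Let $\zeta\sim\mathcal N(\theta,C_0)$ with $0\preceq C_0\preceq I$. Let $p$ be a polynomial, $A$ an open set and $\pi\in[0,1]$. Suppose that $A$ has probability at most $\pi$ under every needle for which $p$ has mean $\mathbb Ep(\zeta)$. Then $\mathbb P(\zeta\in A)\le\pi$.*

*Proof.* Suppose not. Choose a smooth compactly supported $\psi$ with $0\le\psi\le1_A$ and $\mathbb E\psi(\zeta)>\pi$. For $f\in\{\psi,p\}$, write $f[\mu,C]$ for the mean of $f$ under $\mathcal N(\mu,C)$. Put $c=\mathbb Ep(\zeta)$. On $\mathbb R^d\times\{0\preceq C\preceq I\}$, define

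$$
J_m(\mu,C)=\psi[\mu,C]-m\big(p[\mu,C]-c\big)^2-\varepsilon\big(|\mu|^2+2\operatorname{tr}C\big).
$$

The value $J_m(\theta,C_0)$ does not depend on $m$. Fix $\varepsilon>0$ so that it exceeds $\pi$. The function $J_m$ attains its maximum at some $(\mu_m,C_m)$, and there

$$
\varepsilon|\mu_m|^2\le1,\qquad m\big(p[\mu_m,C_m]-c\big)^2\le1 .\tag{A.1}
$$

We claim that $C_m$ has rank at most one. Otherwise its range contains a vector $w\ne0$ orthogonal to $\nabla_\mu p[\mu_m,C_m]$. Scale $w$ so that $ww^\top\preceq C_m$, and consider the feasible path

$$
(\mu_m+sw,\ C_m-s^2ww^\top),\qquad |s|<1 .
$$

Along this path, the mean of $f$ is $D_f(s)=\mathbb E\,g\big(s+\sqrt{1-s^2}\,N\big)$, where $g(u)=f[\mu_m+uw,\,C_m-ww^\top]$. Gaussian integration by parts gives

$$
D_f''(0)=\mathbb Eg''(N)-\mathbb E[Ng'(N)]=0 .
$$

Also $D_p'(0)=0$, by the choice of $w$. Hence the second derivative of $J_m$ along the path at $s=0$ is

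$$
-\varepsilon\big(2|w|^2-4|w|^2\big)>0,
$$

which contradicts maximality.

By (A.1), a subsequence of $(\mu_m,C_m)$ converges to the parameters of a needle under which $p$ has mean $c$. Under this needle, $\psi$ has mean at least $J_m(\theta,C_0)>\pi$. This contradicts the hypothesis. ∎

We shall use the following special case of a theorem of Kwapień (1994). If $k$ is a convex polynomial of degree at most two on $\mathbb R$, then

$$
\mathbb P\big(k(N)\le\mathbb Ek(N)\big)\ge\tfrac12 .\tag{A.2}
$$

This is clear for affine $k$. Otherwise the event is, up to reflection, $\{-b\le N\le1/b\}$ for some $0<b\le1$. The claim then follows from

$$
\Phi(-1/b)\le b\phi(1/b)\le b\phi(b)\le\Phi(b)-\tfrac12 .
$$

**Lemma A.2.** *If $p$ is a quadratic polynomial on $\mathbb R^d$ with $\nabla^2p\preceq I$, then*

$$
\mathbb P\big(p(\mathbf N)\ge\mathbb Ep(\mathbf N)-\tfrac12\big)\ge\tfrac12 .
$$

*Proof.* Put $c=\mathbb Ep(\mathbf N)$, and take a needle under which $p$ has mean $c$. The polynomial $k(t)=t^2/2-p(\mu+tv)$ is convex, and $\mathbb Ek(N)=1/2-c$. By (A.2), with probability at least $1/2$,

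$$
p(\mu+Nv)\ge c-\tfrac12+\tfrac12N^2\ge c-\tfrac12 .
$$

Apply Lemma A.1 to $A=\{p<c-1/2\}$ with $\pi=1/2$. ∎

Consider now a function $G(t)=\mathbb E\chi(\rho t+N)$, where $0\le\rho\le1$ and $\chi$ is measurable with values in $[0,1]$. Viewing $\chi$ as a test between two normal means, the Neyman–Pearson lemma gives

$$
G(t)\le\Phi(s)\ \Longrightarrow\ G(t')\le\Phi(s+|t'-t|)\qquad\text{for all }s,t,t'.\tag{A.3}
$$

**Lemma A.3.** *Let $G_1,G_2:\mathbb R\to[0,1]$ satisfy (A.3), with $G_1(0)=1/2$, and put $G=(G_1+G_2)/2$. Let $-\infty<t_-\le0\le t_+\le\infty$. Suppose that $G(t_-)\le\alpha$ and, if $t_+$ is finite, that $G(t_+)\ge1-\alpha$. Then*

$$
\Phi(t_-)+\Phi(-t_+)\le2\alpha .
$$

*Proof.* By (A.3), $G_1(t_-)\ge\Phi(t_-)$. Thus

$$
0\le G_2(t_-)\le2\alpha-\Phi(t_-),
$$

which settles the case $t_+=\infty$. If $t_+$ is finite, then $1-G_1(t_+)\ge\Phi(-t_+)$, so

$$
1-G_2(t_+)\le2\alpha-\Phi(-t_+).
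$$

Suppose the conclusion fails. These two displays then give $G_2(t_-)<\Phi(-t_+)$ and $G_2(t_+)>\Phi(-t_-)$. But the first inequality and (A.3) imply

$$
G_2(t_+)\le\Phi\big(-t_++(t_+-t_-)\big)=\Phi(-t_-),
$$

a contradiction. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Canonical form

Standardize the two estimates, apply the singular value decomposition, and divide the target by $\lambda$. The target becomes $\sum_i\lambda_ib_ic_i$, with $0\le\lambda_i\le1$ and with $r$ of the $\lambda_i$ equal to $1$. Append $j$ further pairs $(b_i,c_i)$ with $\lambda_i=1$, whose true values and estimates are all zero.

Collect the coordinates in a vector $x$, and write the target as

$$
q(x)=\tfrac12x^\top Hx .
$$

The symmetric matrix $H$ has zero diagonal and eigenvalues $\pm\lambda_i$. Its eigenspaces $E_+$ and $E_-$, for the eigenvalues $1$ and $-1$, both have dimension $r+j\ge3$.

The estimate is $\hat\theta\sim\mathcal N(\theta,C_0)$, where $C_0$ is diagonal with entries $0$ or $1$. Hence the true effect satisfies

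$$
c:=q(\theta)=\mathbb Eq(\hat\theta).
$$

When $\hat\theta=x$, the draw (3.1) becomes $Q_x=q(x+\mathbf N)$. It has mean $q(x)$ and a continuous, strictly increasing distribution function. Put $F(x)=\mathbb P(Q_x>c)$, a continuous function of $x$. The interval misses $c$ exactly when $\hat\theta$ lies in the open set

$$
A=\{F>1-\alpha\}\cup\{F<\alpha\}.
$$

### B.2 Splitting the draws

Fix $x$, and choose two-dimensional subspaces of $E_+$ and of $E_-$ orthogonal to $x$. Half the squared length of the projection of $\mathbf N$ on either plane is a standard exponential variable. Therefore

$$
Q_x=Q_x^0+\mathcal E-\mathcal E',\tag{B.1}
$$

where the three terms are independent, $\mathcal E$ and $\mathcal E'$ are standard exponential, and $Q_x^0$ is a quadratic polynomial in the remaining coordinates. The characteristic function of $\mathcal E-\mathcal E'$ has no zeros. Thus *any* decomposition of the form (B.1) gives the same law for $Q_x^0$.

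Define

$$
F^\pm(x)=\mathbb P(Q_x^0\pm\mathcal E>c).
$$

The Laplace variable $\mathcal E-\mathcal E'$ has the law of $\mathcal E$ with an independent random sign. Hence

$$
F=\tfrac12(F^++F^-).\tag{B.2}
$$

The variable $Q_x^0+\mathcal E$ is a quadratic polynomial in a standard normal vector, with Hessian at most $I$ and mean $q(x)+1$. It has no atoms. Lemma A.2, applied to it and to $-(Q_x^0-\mathcal E)$, gives

$$
q(x)\ge c-\tfrac12\ \Rightarrow\ F^+(x)\ge\tfrac12,
\qquad
q(x)\le c+\tfrac12\ \Rightarrow\ F^-(x)\le\tfrac12 .\tag{B.3}
$$

Next we show that, on each needle, all convex combinations of $F^+$ and $F^-$ satisfy (A.3). Let $x=\mu+tv$, where $v=\rho e$, $|e|=1$ and $0\le\rho\le1$. This time choose planes in $E_+$ and $E_-$ orthogonal to $e$.

These planes are invariant under $H$, and the projections of $x$ on them do not depend on $t$. Their contributions to $Q_x$ are therefore independent of the remaining terms. They are plus and minus one half of noncentral $\chi^2_2$ variables whose laws do not depend on $t$.

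A noncentral $\chi^2_2$ variable has the law of a central one plus an independent Poisson sum of central ones. Consequently,

$$
Q_{\mu+tv}\overset d=\Psi(\rho t+N,\omega)+\mathcal E-\mathcal E'
$$

for a measurable function $\Psi$. Here $N=e^\top\mathbf N$, the variables $N,\omega,\mathcal E,\mathcal E'$ are independent, and neither $\Psi$ nor the law of $\omega$ depends on $t$. By the uniqueness noted after (B.1),

$$
F^\pm(\mu+tv)=\mathbb E\chi^\pm(\rho t+N),\qquad
\chi^\pm(s)=\mathbb P\big(\Psi(s,\omega)\pm\mathcal E>c\big).\tag{B.4}
$$

Any convex combination of $\chi^+$ and $\chi^-$ takes values in $[0,1]$. This proves the claim.

### B.3 Coverage on a needle

By Lemma A.1, it suffices to show that $A$ has probability at most $2\alpha$ under each needle for which $q$ has mean $c$. Fix such a needle, and regard $F$ and $F^\pm$ as functions of $t$. Put

$$
k(t)=q(\mu+tv)-c,\qquad B_+=\{t:F(t)>1-\alpha\},\qquad B_-=\{t:F(t)<\alpha\}.
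$$

Since $\mathbb Ek(N)=0$, we have $k(0)=-v^\top Hv/2$. Replacing $(q,c)$ by $(-q,-c)$ exchanges the two tails, so we may assume $v^\top Hv\ge0$. Then $k$ is convex and $-1/2\le k(0)\le0$.

By (B.2), (B.3) and $\alpha\le1/4$,

$$
B_+\subset\{k>\tfrac12\},\qquad B_-\subset\{k<-\tfrac12\}.\tag{B.5}
$$

*Case 1: $B_-$ is empty.* By (A.2), the closed set $D=\{k\le0\}$ has Gaussian measure at least $1/2$. On $D$ we have $F^-\le1/2$, by (B.3). On $B_+$ we have $F^->1-2\alpha$, by (B.2).

It follows from (A.3) that every point of $B_+$ is at distance greater than $z_0=\Phi^{-1}(1-2\alpha)\ge0$ from $D$. The Gaussian isoperimetric inequality (Borell 1975) states that the $z_0$-neighbourhood of a set of measure at least $1/2$ has measure at least $\Phi(z_0)$. Hence $\mathbb P(N\in B_+)\le2\alpha$.

*Case 2: $B_-$ is not empty.* The set $\{k<-1/2\}$ is an interval that does not contain $0$. After replacing $v$ by $-v$ if necessary, it lies in $(-\infty,0)$. Put

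$$
t_-=\sup B_-,\qquad t_+=\inf\big(B_+\cap(0,\infty)\big),
$$

with $\inf\emptyset=\infty$. Since $k(t_-)\le-1/2$ and $k(0)\le0$, convexity gives $k\le0$ on $[t_-,0]$. By (B.5), this segment does not meet $B_+$. Thus

$$
B_-\cup B_+\subset(-\infty,t_-]\cup[t_+,\infty).
$$

By continuity, $F(t_-)\le\alpha$, and $F(t_+)\ge1-\alpha$ if $t_+$ is finite.

Because $|k(0)|\le1/2$, (B.3) gives $F^+(0)\ge1/2\ge F^-(0)$. Choose $s\in[0,1]$ so that

$$
G_1=sF^++(1-s)F^-
$$

equals $1/2$ at $t=0$, and put $G_2=(1-s)F^++sF^-$. Both functions satisfy (A.3), by (B.4), and their average is $F$. Lemma A.3 now gives

$$
\mathbb P(N\in B_-\cup B_+)\le\Phi(t_-)+\Phi(-t_+)\le2\alpha .
$$

This proves the inequality. In part 1 of the theorem we have $r=K$, and part 2 holds because $r\ge1$. ∎

## Appendix C. Proofs of the corollaries

### C.1 Corollary 3.2

Let $\hat\Sigma$ and $\hat\sigma^2$ be the unbiased residual covariance and variance. Let $v_T$ be the treatment entry of the inverse Gram matrix of the design. The algorithm uses

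$$
\hat V_\beta=v_T\hat\Sigma,\qquad \hat V_\gamma=\hat\sigma^2(\nu\hat\Sigma)^{-1}.
$$

Their product is a multiple of the identity. By normal regression theory, the conditional law of $(\hat\beta,\hat\gamma)$ given $(\hat\Sigma,\hat\sigma^2)$ is

$$
P_1=\mathcal N(\beta,v_T\Sigma)\otimes\mathcal N\big(\gamma,\sigma^2(\nu\hat\Sigma)^{-1}\big).
$$

Under $P_0=\mathcal N(\beta,\hat V_\beta)\otimes\mathcal N(\gamma,\hat V_\gamma)$, Theorem 3.1 with $W=W_S$ gives coverage at least $1-2\alpha$. It remains to bound the expected total variation distance between $P_0$ and $P_1$.

The trace terms in the Gaussian Kullback–Leibler formula cancel in expectation, so

$$
\mathbb E\,\mathrm{KL}(P_0\|P_1)=-\tfrac12\mathbb E\log\det(\Sigma^{-1}\hat\Sigma)-\tfrac K2\,\mathbb E\log(\hat\sigma^2/\sigma^2).
$$

The determinant of $\nu\Sigma^{-1}\hat\Sigma$ is a product of independent $\chi^2_{\nu-i+1}$ variables, $1\le i\le K$. Also $(\nu-K)\hat\sigma^2/\sigma^2\sim\chi^2_{\nu-K}$. The digamma function exceeds $\log(x-1/2)$, so $\mathbb E\log\chi^2_m\ge\log(m-1)$. Therefore

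$$
\mathbb E\,\mathrm{KL}(P_0\|P_1)
\le\frac12\sum_{i=1}^K\log\frac{\nu}{\nu-i}+\frac K2\log\frac{\nu-K}{\nu-K-1}
\le\frac{K(K+3)}{4(\nu-K-1)} .
$$

Pinsker's inequality and Jensen's inequality complete the proof. ∎

### C.2 Corollary 3.3

*The limiting covariances.* The mediator and outcome likelihoods have separate parameters. Thus the $(\beta,\gamma)$ block of $V$ is zero, and $V_\beta$ is proportional to $\Sigma$.

The information for the outcome coefficients is a weighted second moment matrix of $(1,T,X,Z)$. The weight is a function of the linear predictor in (2.2). When $\gamma=0$, it depends only on $(T,X)$. Since $\Upsilon$ is centred and independent of $(T,X)$, the Schur complement for $\gamma$ is then the mean weight times $\Sigma$. Hence $V_\beta V_\gamma$ is a multiple of the identity whenever $\gamma=0$.

*Local limits.* By compactness and a subsequence argument, it suffices to study sequences $\vartheta_n\to\vartheta_0$. Let $\ell_n$ be the length of $(\beta_S,\gamma_S)$ at $\vartheta_n$, and put $h_0=h_S(\vartheta_0)$. For a scaling sequence $s_n$, define

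$$
\varphi_n(u)=s_n\big\{\delta^S(\vartheta_n+u/\sqrt n)-\delta^S(\vartheta_n)\big\}.
$$

Let $u_\beta,u_\gamma$ be the parts of $u$ corresponding to $\beta_S,\gamma_S$. Passing to a further subsequence leaves three cases. In each, $\varphi_n$ converges locally uniformly to a function $\varphi$.

(a) $\ell_n$ has a positive limit. Take $s_n=\sqrt n$, so that $\varphi(u)=\nabla\delta^S(\vartheta_0)^\top u$. This linear form is nonzero. If $\gamma_S\ne0$, differentiate (2.3) in $\beta_S$. If $\gamma_S=0$, differentiate (2.4) in $\gamma_S$.

(b) $\ell_n\to0$, $\sqrt n\,\ell_n\to\infty$ and $(\beta_S,\gamma_S)/\ell_n\to(\bar\beta,\bar\gamma)$. Take $s_n=\sqrt n/\ell_n$. By (2.4),

$$
\varphi(u)=h_0(\bar\gamma^\top u_\beta+\bar\beta^\top u_\gamma),
$$

which is again a nonzero linear form.

(c) $\sqrt n(\beta_S,\gamma_S)\to(\bar\beta,\bar\gamma)$. Take $s_n=n$. Then

$$
\varphi(u)=h_0\big\{(\bar\beta+u_\beta)^\top(\bar\gamma+u_\gamma)-\bar\beta^\top\bar\gamma\big\}.
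$$

In cases (a) and (b), $s_n\hat\lambda\to0$ in probability. In case (c), $n\hat\lambda$ converges in probability to the scale $\lambda$ of Section 3.1 with $W=h_0W_S$.

*Convergence of coverage.* Let $u$ and $u'$ be independent $\mathcal N(0,V)$ vectors. By Assumption R and the Skorokhod representation, the conditional law of the centred and scaled draws converges to that of $\varphi(u+u')$ given $u$. In case (c), the dummy terms are added to this limit. The limiting distribution function is continuous and strictly increasing, so both quantiles converge.

In cases (a) and (b), the limiting coverage is exactly $1-2\alpha$. This also gives the statement about equality.

In case (c), the limit is the problem of Theorem 3.1. If $S$ is the full set, then $\gamma=0$ at $\vartheta_0$, so $r=K$. Admissibility thus gives $r+j\ge3$. Finally, the function $F$ of Appendix B is real analytic and nonconstant in the non-dummy coordinates, so its level sets are null. The coverage therefore converges to that of the Gaussian problem, which is at least $1-2\alpha$. ∎

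## Appendix D. Proof of Proposition 4.1

The calculation follows the curvature expansions of Efron and Tibshirani (1998), carried to fourth order.

After standardization and rotation, the target is $(x^2-y^2)/2$ and the true parameter is $(R,0)$. The estimate is $(R+U_1,U_2)$, with $U_1,U_2$ independent standard normal. We may restrict to $|U_1|,|U_2|\le\log R$, at a cost $o(R^{-4})$. Put $\varepsilon=1/R$. Every remainder below is then $O(\varepsilon^5)$ times a power of $\log R$.

The negative branch of $\{x^2-y^2>R^2\}$ has exponentially small probability under the draws. Up to an exponentially small change in the endpoints, coverage therefore means that $U_1$ lies between the conditional $\alpha$ and $1-\alpha$ quantiles of $N+D$ given $U_2$. Here

$$
D=\sqrt{R^2+B}-R=\frac\varepsilon2B-\frac{\varepsilon^3}8B^2+O(\varepsilon^5B^3),\qquad B=(U_2+N')^2 .
$$

Write $p=U_2^2$. The conditional cumulants of $B/2$ are $k_i=(i-1)!\,(1+ip)/2$. Through order $\varepsilon^4$, those of $D$ are

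$$
\kappa_1=\varepsilon k_1-\frac{\varepsilon^3}8(p^2+6p+3),\qquad
\kappa_2=\varepsilon^2k_2-\varepsilon^4\Big(p^2+\frac92p+\frac32\Big),
$$

$$
\kappa_3=\varepsilon^3k_3,\qquad \kappa_4=\varepsilon^4k_4 .
$$

The distribution function of $N+D$ is $\mathbb E[\Phi(\,\cdot-D)\mid U_2]$. All derivatives of $\Phi$ are bounded, and the density is bounded below near $\pm z$. Taylor expansion and inversion therefore give the two quantiles as $L\pm(z+\Delta)$, where

$$
L=\kappa_1+\frac{\kappa_3}6(z^2-1),\qquad
\Delta=z\Big(\frac{\kappa_2}2-\frac{\kappa_2^2}8\Big)+\frac{\kappa_4}{24}(z^3-3z).
$$

The conditional coverage minus $1-2\alpha$ is then

$$
2\phi(z)\Big[\Delta-\frac z2\Delta^2-\frac z2L^2+\frac{z^2-1}2L^2\Delta-\frac{z^3-3z}{24}L^4\Big].
$$

We average using $\mathbb Ep^i=1,3,15,105$ for $i=1,2,3,4$. The $\varepsilon^2$ term vanishes because $\mathbb Ek_2=\mathbb Ek_1^2=3/2$. The other moments needed are

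$$
\mathbb Ek_2^2=\tfrac{17}4,\qquad \mathbb Ek_4=15,\qquad \mathbb E[k_1(p^2+6p+3)]=24,
$$

$$
\mathbb E[k_1k_3]=7,\qquad \mathbb E[k_1^2k_2]=\tfrac{25}4,\qquad \mathbb Ek_1^4=\tfrac{47}4 .
$$

The five terms in the bracket contribute the following coefficients of $\varepsilon^4$:

$$
\tfrac58z^3-\tfrac{221}{32}z,\qquad
-\tfrac{17}{32}z^3,\qquad
-\tfrac76z^3+\tfrac{25}6z,\qquad
\tfrac{25}{16}(z^3-z),\qquad
-\tfrac{47}{96}(z^3-3z).
$$

Their sum is $-17z/6$, which proves the proposition. ∎

For the remark on single endpoints in Section 4, take any $K$ and $W=V_\beta=V_\gamma=I$. The target is $(|x|^2-|y|^2)/2$. Let the true parameter be $x=(R,0,\dots,0)$ and $y=0$.

The same argument applies to first order, with $D=\frac\varepsilon2(|y^*|^2-|x_\perp^*|^2)+o(\varepsilon)$. Here $y^*$ and $x_\perp^*$ are the draws of $y$ and of the last $K-1$ coordinates of $x$. Each of these coordinates has unconditional variance $2$, so $\mathbb ED=\varepsilon+o(\varepsilon)$. The upper and lower endpoints therefore miss with probabilities $\alpha+\phi(z)/R+o(1/R)$ and $\alpha-\phi(z)/R+o(1/R)$, respectively.

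## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Borell, C. (2003). The Ehrhard inequality. *Comptes Rendus Mathématique* 337, 663–666.

Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. *Journal of Econometrics* 210, 459–481.

Efron, B. and Tibshirani, R. (1998). The problem of regions. *Annals of Statistics* 26, 1687–1718.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 532–569.

He, Y., Song, P. X. K. and Xu, G. (2024). Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. *Journal of the Royal Statistical Society B* 86, 411–434.

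Imai, K., Keele, L. and Tingley, D. (2010). A general approach to causal mediation analysis. *Psychological Methods* 15, 309–334.

Jérolon, A., Baglietto, L., Birmelé, É., Perduca, V. and Alarcon, F. (2018). Causal mediation analysis in presence of multiple mediators uncausally related. arXiv:1809.08018.

King, G., Tomz, M. and Wittenberg, J. (2000). Making the most of statistical analyses: improving interpretation and presentation. *American Journal of Political Science* 44, 347–361.

Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis* 28, 2008–2027.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, Birkhäuser, 271–272.

MacKinnon, D. P., Lockwood, C. M. and Williams, J. (2004). Confidence limits for the indirect effect: distribution of the product and resampling methods. *Multivariate Behavioral Research* 39, 99–128.

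Preacher, K. J. and Hayes, A. F. (2008). Asymptotic and resampling strategies for assessing and comparing indirect effects in multiple mediator models. *Behavior Research Methods* 40, 879–891.

Preacher, K. J. and Selig, J. P. (2012). Advantages of Monte Carlo confidence intervals for indirect effects. *Communication Methods and Measures* 6, 77–98.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Annals of Mathematical Statistics* 30, 877–880.

Tingley, D., Yamamoto, T., Hirose, K., Keele, L. and Imai, K. (2014). mediation: R package for causal mediation analysis. *Journal of Statistical Software* 59(5).

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Garderen, K. J. and van Giersbergen, N. (2024). A nearly similar powerful test for mediation. *Review of Economics and Statistics*.
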